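# Consistency under aggregation and Lévy white noise: a non-commutative Lévy–Khintchine theorem for Markov counting systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov counting systems are commonly made over-dispersed by putting white noise on their rates. We show that this construction is forced by requirements that do not mention noise. Consider a rule that turns every finite-state Markov model, with transitions sorted into finitely many types, into a Markov chain on the same states. Suppose that it commutes with aggregation of states and that, in a two-state model, it sends a vanishing rate to a vanishing rate. Then the rule has a unique Lévy–Khintchine representation, with a Lévy measure on monotone paths, and it amounts to white noise on the rates, possibly dependent across types. No linearity or smoothness is assumed. We give an error bound when consistency is required only up to a given model size. For non-Markov rules that move only to accessible states, the same requirements characterize random environments. The environments that keep every model a time-homogeneous Markov chain are exactly the white ones. We also obtain the infinitesimal probabilities of counting systems with dependent noises.

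**Keywords:** Markov counting system; infinitesimal over-dispersion; lumpability; subordination; random environment; simultaneous events

## 1. Introduction

Compartment models and queuing networks are usually specified as Markov chains in which events occur one at a time. Such systems often vary less than the data they describe. Bretó and Ionides [5] showed that, under moment conditions, the infinitesimal variance of a count can exceed its infinitesimal mean only if events occur simultaneously. They produced such events by multiplying a rate by Lévy white noise, identified the result with subordination, and stacked the resulting blocks into multivariate systems. Gamma noise on rates is used in the analysis of infectious disease data [4, 13].

Their work leaves three questions. First, noise on rates is one of many ways of creating simultaneous events, and it is not clear what singles it out. Second, dependent noises on different rates were set aside. The generators of different transitions need not commute, so a time change cannot describe this case in general. Third, two statements remained heuristic: that noise which is not white should destroy the Markov property, and that simultaneous events are limits of tight clusters.

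The main goal of this paper is to answer these questions from one principle. A model can be written at several levels of detail. One may track individuals or count them, split a compartment into identical strata, or add a variable that records past events. A method for adding variability should give the same answer at each level.

We consider methods that apply to all finite-state models with $R$ types of transition, whose generators are $Q_1,\dots,Q_R$, and that return a Markov generator $F(Q)$. Theorem 2 shows that consistency under aggregation, together with continuity at rate zero in a two-state model, forces

$$F(Q)=\sum_r b_rQ_r+\int\big(P_\gamma(Q)-I\big)\,\nu(d\gamma).$$

Here $\gamma$ is a monotone path in $[0,\infty)^R$, and $P_\gamma(Q)$ is the transition matrix obtained by advancing the $R$ clocks along $\gamma$. The pair $(b,\nu)$ is unique and does not depend on the model. Theorem 3 is a quantitative version for models of bounded size.

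A second goal is to settle the two heuristic statements, for noise that acts on all finite models and is independent of them. Every model remains a time-homogeneous Markov chain if and only if the noise is white. Under a tightness condition, the generators above are exactly the Markov limits of ordinary noise on the rates.

Bretó [3] and Ning and Ionides [18] constructed particular counting systems with simultaneous events across transitions. Subordination is due to Bochner [2], and its multivariate form [1] concerns commuting semigroups. The closest converse we know is that of Micchelli and Willoughby [17], who characterized the scalar functions preserving Stieltjes matrices. It concerns one matrix and assumes a functional calculus. Cinque and Orsingher [10, Theorem 3.4] showed that an independent time change of a compound Poisson process is compound Poisson only if the clock is a subordinator. Crane [11] classified exchangeable Markov processes that are consistent under subsampling. Their jumps are general stochastic matrices, unrelated to any given rates.

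Several ideas used below come from elsewhere. Jumps decorated by paths, and limits that differ from the Marcus solution, appear in rough path theory [7, 8]. Our passage from words to paths is modeled on Mecke's characterization of Cox processes by thinning [16] and on the limits of random words in [9]. That intertwining relations can force a power series is a theme of free function theory [14]. Theorem 3 is in the spirit of the finite de Finetti theorem [12].

Section 2 defines consistent rules and states their classification, which is proved in Section 3. Section 4 treats random environments and their limits. Section 5 applies the results to counting systems, and Section 6 discusses their scope.

## 2. Consistent rules for Markov models

Fix a set of *types* $\{1,\dots,R\}$, such as infection and recovery. A *generator* on a finite non-empty set $S$ is a matrix with non-negative off-diagonal entries and zero row sums. A *model* is a tuple $Q=(Q_1,\dots,Q_R)$ of generators on one such set, where $Q_r$ holds the rates of type $r$. Every model is a compartment model with a single individual, and Section 5 reduces general counting systems to models.

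A state is *accessible* from $x$ if it equals $x$ or the chain with generator $\sum_rQ_r$ can reach it from $x$. The model has *rates at most $\beta$* if $-Q_r(x,x)\le\beta$ for all $r$ and $x$. We use the norm $\|A\|=\max_x\sum_y|A(x,y)|$. For a word $v=v_1\cdots v_j$ in the types, we write $|v|=j$ and $Q_v=Q_{v_1}\cdots Q_{v_j}$, and likewise for other tuples of matrices.

Let $Q$ and $Q'$ be models on $S$ and $S'$. A map $\pi:S\to S'$, with matrix $\Pi(x,x')=\mathbb I\{\pi(x)=x'\}$, is a *morphism* if $Q_r\Pi=\Pi Q'_r$ for every $r$. A surjective morphism is an *aggregation*. This is lumpability [15], required of each type.

Let $T_\delta$ be the model on $\{0,1\}$ in which every type moves $0$ to $1$ at rate $\delta$, and $1$ is absorbing.

**Definition 1 (consistent and regular rules).** A *rule* $F$ assigns to each model $Q$ a generator $F(Q)$ on the same states. It is *consistent* if

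$$F(Q)\,\Pi=\Pi\,F(Q')\tag{1}$$

for every aggregation. It is *regular* if $\varphi(\delta)\equiv F(T_\delta)(0,1)$ tends to $0$ as $\delta\downarrow0$.

Let $\Gamma$ be the set of paths $\gamma:[0,\infty)\to[0,\infty)^R$ with non-decreasing coordinates such that $\sum_r\gamma_r(s)=\min(s,\ell)$ for some finite *length* $\ell=\ell(\gamma)$. Write $a(\gamma)=\gamma(\ell)$ for the endpoint and $o$ for the path of length zero. In the uniform metric $\ell$ is continuous, and the sets $\{\ell\le K\}$ are compact by the Arzelà–Ascoli theorem. Hence $\Gamma$ is a locally compact Polish space. Concatenation $\gamma\gamma'$ is a continuous operation on it.

Define $J_\emptyset=1$ and

$$J_v(\gamma)=\int_{s_1<\dots<s_j}d\gamma_{v_1}(s_1)\cdots d\gamma_{v_j}(s_j),\qquad P_\gamma(Q)=\sum_vJ_v(\gamma)\,Q_v.\tag{2}$$

The series converges because $\sum_{|v|=j}J_v=\ell^j/j!$. It solves the forward equation, so $P_\gamma$ is the transition matrix over $[0,\ell]$ of the chain with generator $\sum_r\gamma_r'(s)Q_r$ at time $s$. In particular $P_{\gamma\gamma'}=P_\gamma P_{\gamma'}$.

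Uniform convergence of paths gives weak convergence of the product measures in (2), and these measures do not charge the boundary of the simplex. Thus $J_v$ and $P_\gamma$ are continuous in $\gamma$. Also

$$P_\gamma(Q)=I+\sum_ra_r(\gamma)Q_r+O(\ell^2)\qquad\text{as }\ell\to0.\tag{3}$$

A *Lévy pair* consists of $b\in[0,\infty)^R$ and a measure $\nu$ on $\Gamma\setminus\{o\}$ with $\int\min(1,\ell)\,d\nu<\infty$. It defines the rule

$$F_{b,\nu}(Q)=\sum_rb_rQ_r+\int\big(P_\gamma(Q)-I\big)\,\nu(d\gamma).\tag{4}$$

Under this rule the clock of type $r$ runs at speed $b_r$. At rate $\nu(d\gamma)$, the clocks also advance along $\gamma$ in a single instant.

**Theorem 2 (Lévy–Khintchine representation of consistent rules).** *A rule is consistent and regular if and only if it equals $F_{b,\nu}$ for some Lévy pair. The pair is unique.*

**Theorem 3 (consistency up to a given size).** *Let $d\ge3$ and $m\ge1$ be integers, and let $\beta>0$. Let $F$ be defined and consistent on the models with at most $18d(m+1)$ states. There is a finitely supported $\nu$ such that*

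$$\|F(Q)-F_{0,\nu}(Q)\|\le4\,\varphi\big(\beta/\sqrt m\big)$$

*for every model with at most $d$ states and rates at most $\beta$.*

For $R=1$ a path is determined by its length, and Theorem 2 reads as follows.

**Corollary 4 (converse to subordination).** *The consistent regular rules with one type are exactly the subordinations $F(Q)=bQ+\int_0^\infty(e^{sQ}-I)\,\nu(ds)$.*

Regularity cannot be dropped: the rule $F(Q)=\lim_{s\to\infty}e^{sQ_1}-I$ is consistent and has $\varphi\equiv1$. We show after Lemma 7 that regularity holds whenever a consistent rule leaves the Poisson process conservative.

Nor does consistency up to any fixed size $n\ge2$ give an exact representation. A stochastic matrix $P$ of order at most $n$ has its eigenvalues in the unit disc, so the Cayley–Hamilton theorem gives $P^n\le\sum_{j<n}\binom njP^j$ entrywise. Therefore

$$F(Q)=\sum_{j=1}^{n-1}\binom nj\big(e^{jQ_1}-I\big)-\big(e^{nQ_1}-I\big)$$

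is a consistent regular rule on models with at most $n$ states. By uniqueness of Laplace transforms, its function $\varphi$ is not that of any Lévy pair.

## 3. Classification of consistent rules

We first extend consistency to all morphisms. We then show that it forces an expansion in words, and finally replace words by paths.

### 3.1. Expansion in words

**Lemma 5 (consistency under morphisms).** *Let $n\ge3$, and let $F$ be consistent on models with at most $2n$ states. Then (1) holds for every morphism between models with at most $n$ states. In such a model, $F(Q)(x,y)=0$ unless $y$ is accessible from $x$.*

*Proof.* Write $Q\oplus k$ for $Q$ with $k$ isolated absorbing states added. Fix $x\in S$, and let $\kappa$ be the rate from $x$ to the added state in $F(Q\oplus1)$. Permuting or merging added states is an aggregation. Hence, for $k=2,3$, each added state receives rate $\kappa/k$ in $F(Q\oplus k)$. Merging two states out of three gives $2\kappa/3=\kappa/2$, so $\kappa=0$.

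The disjoint union $Q\oplus Q'$ aggregates onto $Q\oplus1$. The rows of $F(Q\oplus Q')$ indexed by $S$ therefore vanish on $S'$, and on $S$ they do not depend on $Q'$. Taking $Q'=Q$ and identifying the two copies shows that they are the rows of $F(Q)$.

If $\pi$ is a morphism from $Q$ to $Q'$, then $\pi$ together with the identity of $S'$ aggregates $Q\oplus Q'$ onto $Q'$. The rows indexed by $S$ give (1) for $\pi$. For the last claim, take $\pi$ to be the inclusion of the states accessible from $x$. ∎

Fix $\lambda>0$ and $m\ge1$. A model is *layered* if its states are partitioned into non-empty layers $V_0,\dots,V_m$, the states of $V_m$ are absorbing, and

$$Q_r(y,\cdot)=\lambda\big(K_r(y,\cdot)-I(y,\cdot)\big)\qquad(y\in V_{i-1},\ 1\le i\le m),$$

where $K_r(y,\cdot)$ is a probability on $V_i$. Its *width* is $\max_i|V_i|$. A *level morphism* is a morphism between layered models that preserves the index of the layer.

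**Lemma 6 (consistency implies multilinearity).** *Fix $1\le j\le m$ and $d\ge3$. Suppose that each layered model of width at most $9d$ is assigned finite measures $M(x,\cdot)$ on $V_j$, for $x\in V_0$. Suppose that every level morphism $\pi$ carries $M(x,\cdot)$ to $M'(\pi(x),\cdot)$. Then there are numbers $c(v)\ge0$ such that, in every layered model of width at most $d$,*

$$M(x,z)=\sum_{|v|=j}c(v)\,K_v(x,z).$$

*Proof.* For $|v|=j$ and $p\in(0,1]^j$, define a *track model* with two states, $\mathrm{on}_i$ and $\mathrm{off}_i$, in each layer. For $i\le j$, put $K_{v_i}(\mathrm{on}_{i-1},\mathrm{on}_i)=p_i$, and send all other mass from layer $i-1$, of every type, to $\mathrm{off}_i$. Beyond layer $j$ the label does not change. Let $g_v(p)=M(\mathrm{on}_0,\mathrm{on}_j)$.

Now take a layered model of width at most $d$ and a state $x_0=x\in V_0$. A *route* is a sequence $\omega=((r_1,x_1),\dots,(r_j,x_j))$ with $p_i=K_{r_i}(x_{i-1},x_i)>0$ for each $i$. Write $v(\omega)=r_1\cdots r_j$ and $p(\omega)=(p_1,\dots,p_j)$. We claim that

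$$M(x,z)=\sum_{\omega\text{ ending at }z}g_{v(\omega)}\big(p(\omega)\big).\tag{5}$$

Order the pairs $(r,y)$ arbitrarily, and list the routes lexicographically as $\omega^1<\dots<\omega^u$. Given a route $\omega$, attach to the state a flag in $\{-,0,+\}$, initially $0$. A step $(r,y)$ into a layer $i\le j$, taken with flag $0$, sets the flag to $-$, $0$ or $+$ according as $(r,y)$ is smaller than, equal to or larger than $(r_i,x_i)$. All other steps leave the flag unchanged. Keep only the states accessible from $(x,0)$.

This is a layered model of width at most $3d$. Let $B^\omega_f(z)$ be the mass that its measure gives to $(z,f)$, taken to be zero if that state is absent. Dropping the flag is a level morphism, so

$$M(x,z)=B^\omega_-(z)+B^\omega_0(z)+B^\omega_+(z).$$

In a layer $i\le j$ the only state with flag $0$ is $(x_i,0)$. Sending flag $0$ to "on" and the other flags to "off" is therefore a level morphism into a track model. Hence

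$$B_0^\omega(z)=g_{v(\omega)}\big(p(\omega)\big)\,\mathbb I\{\omega\text{ ends at }z\}.$$

Next attach the flags of $\omega^l$ and $\omega^{l+1}$ together, again keeping only accessible states. The width is at most $9d$, and dropping either flag is a level morphism. Every state of layer $j$ is reached by a route, and a route precedes $\omega^{l+1}$ exactly when it precedes or equals $\omega^l$. Thus

$$B_-^{\omega^{l+1}}=B_-^{\omega^l}+B_0^{\omega^l}.$$

Since $B_-^{\omega^1}=B_+^{\omega^u}=0$, summing over $l$ proves (5).

Finally, in a track model, split one state $\mathrm{on}_i$ with $1\le i\le j$ into two. Let them be entered with positive probabilities $p'$ and $p''$, where $p'+p''=p_i$, and give both the outgoing transitions of $\mathrm{on}_i$. This model has width $3$ and aggregates onto the track model. Applying (5) to it shows that $g_v$ is additive in its $i$th argument. A non-negative additive function on $(0,1]$ is linear, so

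$$g_v(p)=c(v)\,p_1\cdots p_j,\qquad c(v)=g_v(1,\dots,1).$$

Substituting in (5) proves the lemma. ∎

**Lemma 7 (expansion of a consistent rule).** *Let $F$, $d$ and $m$ be as in Theorem 3, and let $\lambda>0$. There are numbers $c(v)\ge0$, for $1\le|v|\le m$, such that every model with at most $d$ states and rates at most $\lambda$ satisfies*

$$F(Q)=\sum_{1\le|v|<m}c(v)(K_v-I)+\sum_{|v|=m}c(v)(H-I).\tag{6}$$

*Here $K_r=I+Q_r/\lambda$, and $H$ is a stochastic matrix depending on $Q$. Moreover,*

$$\sum_{1\le|v|\le m}c(v)\,\frac{|v|}m\le2\,\varphi(\lambda/m).\tag{7}$$

*Proof.* Apply Lemma 5 with $n=9d(m+1)$. For each $1\le j\le m$, the rates that $F$ assigns from $V_0$ to $V_j$ then satisfy the hypothesis of Lemma 6. This defines the $c(v)$.

Given $Q$, define a model $\tilde Q$ on $S\times\{0,\dots,m\}$. For $i<m$, type $r$ moves $(y,i)$ to $(z,i+1)$ at rate $\lambda K_r(y,z)$. On the top layer $S\times\{m\}$ the model evolves as $Q$.

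Collapsing the top layer to a point aggregates $\tilde Q$ onto a layered model of width at most $d$. Hence, in $F(\tilde Q)$, the rate from $(x,0)$ to $(z,j)$ is $\sum_{|v|=j}c(v)K_v(x,z)$ for $1\le j<m$. The total rate into the top layer is $\sum_{|v|=m}c(v)$, and the other states of layer $0$ are inaccessible. Projection onto $S$ aggregates $\tilde Q$ onto $Q$, which gives (6).

For (7), take $Q=T_\delta$ with $\delta=\lambda/m$. In $\tilde Q$, redirect the transitions from $(0,m)$ to $(1,m)$ into a new absorbing state $\dagger$. The resulting model aggregates onto $T_\delta$, with $\dagger$ sent to $1$. Merging $\dagger$ with $(0,m)$ instead aggregates it onto a layered model of width $2$. Comparing the two aggregations, and discarding the non-negative rate into $\dagger$, we find

$$\varphi(\lambda/m)\ge\sum_{1\le|v|\le m}c(v)\big(1-(1-1/m)^{|v|}\big).$$

For $j\le m$ we have $1-(1-1/m)^j\ge1-e^{-j/m}\ge j/(2m)$, and (7) follows. ∎

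Take $\lambda=1$. The layered model of width one is a Poisson process stopped at $m$, so $\varepsilon_m=\sum_{|v|=m}c(v)$ is the rate of jumps of size at least $m$ that $F$ gives to the Poisson process. Applied to $T_\delta$, equation (6) gives $\limsup_{\delta\downarrow0}\varphi(\delta)\le\varepsilon_m$. A consistent rule is therefore regular if $\varepsilon_m\to0$, that is, if it does not make the Poisson process jump to infinity.

### 3.2. From words to paths

*Proof of Theorem 3.* Apply Lemma 7 with $\lambda=\beta\sqrt m$. Let $\gamma_v$ be the staircase path that takes steps of length $1/\lambda$ in the directions $v_1,v_2,\dots$, and let $\nu$ give mass $c(v)$ to $\gamma_v$.

Taylor's formula and $\|e^{sQ_r}\|=1$ give

$$\|e^{Q_r/\lambda}-K_r\|\le\frac{\|Q_r\|^2}{2\lambda^2}\le\frac2m.$$

All these matrices are stochastic, so by telescoping

$$\|P_{\gamma_v}-K_v\|\le2|v|/m.\tag{8}$$

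For $|v|=m$ we also have $\|P_{\gamma_v}-H\|\le2=2|v|/m$. By (6) and (7),

$$\|F(Q)-F_{0,\nu}(Q)\|\le2\sum_vc(v)\frac{|v|}m\le4\,\varphi(\beta/\sqrt m).\qquad∎$$

*Proof of Theorem 2.* A morphism satisfies $Q_v\Pi=\Pi Q'_v$ for every word, so $F_{b,\nu}$ is consistent by (2). Its function $\varphi$ is

$$\varphi(\delta)=\delta\sum_rb_r+\int(1-e^{-\delta\ell})\,d\nu,\tag{9}$$

which tends to zero by dominated convergence.

Conversely, let $F$ be consistent and regular. Apply Theorem 3 with $d=\beta=i$ and $m=i^4$. The error is at most $4\varphi(1/i)$, so we obtain measures $\nu_i$ with $F_{0,\nu_i}(Q)\to F(Q)$ for every model. In particular, $\int(1-e^{-\delta\ell})\,d\nu_i\to\varphi(\delta)$ for each $\delta>0$.

Let $\bar\Gamma$ be the set of pairs $(\gamma,\theta)$ in which $\theta$ is a probability vector and $a(\gamma)=\ell(\gamma)\theta$. A path $\gamma\ne o$ determines $\theta$, and the sets $\{\ell\le K\}$ are compact in $\bar\Gamma$. Regard $\mu_i=(1-e^{-\ell})\nu_i$ as a measure on $\bar\Gamma$. Its total mass tends to $\varphi(1)$, and

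$$\limsup_i\mu_i(\ell\ge1/\delta)\le2\varphi(\delta).$$

By regularity and Prokhorov's theorem, a subsequence converges weakly to a finite measure $\mu$.

For a model $Q$, put

$$\Psi_Q(\gamma,\theta)=\frac{P_\gamma(Q)-I}{1-e^{-\ell(\gamma)}}\quad(\gamma\ne o),\qquad\Psi_Q(o,\theta)=\sum_r\theta_rQ_r.$$

By (3), this function is bounded and continuous on $\bar\Gamma$. Along the subsequence, $F(Q)=\lim\int\Psi_Q\,d\mu_i=\int\Psi_Q\,d\mu$. This is (4), with $b=\int_{\{\gamma=o\}}\theta\,d\mu$ and with $\nu=(1-e^{-\ell})^{-1}\mu$ on $\{\gamma\ne o\}$. Uniqueness is Lemma 15(b) in Appendix A. ∎

## 4. Random environments and the Markov property

The definition of a rule involves no noise. We now identify (4) with white noise on the rates, and determine what remains possible without the Markov property. The proofs are in Appendix B.

**Definition 8 (environment).** An *environment* is a family $(G_{s,t})_{0\le s\le t}$ of random elements of $\Gamma$ such that $G_{s,u}=G_{s,t}G_{t,u}$ almost surely whenever $s\le t\le u$. In this environment, a model started from $x_0$ has the distributions

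$$P\big(X(t_1)=x_1,\dots,X(t_k)=x_k\big)=E\prod_{i=1}^kP_{G_{t_{i-1},t_i}}(Q)(x_{i-1},x_i),\tag{10}$$

where $0=t_0<\dots<t_k$. The environment is *white* if its pieces over disjoint intervals are independent and the law of $G_{s,t}$ depends only on $t-s$.

An *ordinary noise* is a vector of non-negative, locally integrable processes $\xi_r(t)$. It defines an environment by letting $G_{s,t}$ be the curve $u\mapsto\int_s^u\xi$, for $u\in[s,t]$, parametrized by length. Then (10) describes the chain with random generator $\sum_r\xi_r(t)Q_r$. For any environment, we call $L(t)=a(G_{0,t})$ the *integrated noise*.

**Theorem 9 (consistent non-Markov rules).** *Suppose that each model and initial state is assigned the finite-dimensional distributions of a process $X$ started from that state. These have the form (10), for one environment, if and only if the following hold.*

1. *Every aggregation $\pi$ carries the process started from $x$ to the process started from $\pi(x)$.*
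2. *For $s<t$, the state $X(t)$ is almost surely accessible from $X(s)$.*
3. *In $T_\delta$ started from $0$, the probability $\varphi_t(\delta)=P(X(t)=1)$ tends to zero as $\delta\downarrow0$, for each $t$.*

*The environment is unique in law.*

Condition 2 ensures, for instance, that counts do not decrease.

**Theorem 10 (necessary and sufficient condition for the Markov property).** *An environment makes every model a time-homogeneous Markov chain, with transition matrices that do not depend on the initial state, if and only if it is white. The generators are then $F_{b,\nu}(Q)$, and this gives a bijection between laws of white environments and Lévy pairs. The integrated noise is a subordinator with Laplace exponent*

$$\Phi(u)=b\cdot u+\int\big(1-e^{-u\cdot a(\gamma)}\big)\,\nu(d\gamma),\qquad u\in[0,\infty)^R.\tag{11}$$

When $\nu$ is carried by segments along the coordinate axes, (4) becomes a sum of subordinated generators:

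$$F(Q)=\sum_r\Big(b_rQ_r+\int_0^\infty(e^{sQ_r}-I)\,\nu_r(ds)\Big).\tag{12}$$

In the next theorem, convergence means convergence of finite-dimensional distributions, from every initial state where that applies.

**Theorem 11 (Markov limits of noise on the rates).** *Let $G^n$ be environments with integrated noises $L^n$.*

*(a) Suppose that the lengths $\ell(G^n_{0,1})$ are tight, and that every model $Q$ converges to a Markov chain with some generator $F(Q)$. Then $F=F_{b,\nu}$ for a Lévy pair, and $G^n$ converges to the corresponding white environment.*

*(b) Every Lévy pair arises in (a) from a sequence of ordinary noises.*

*(c) Let $L$ be a subordinator in $[0,\infty)^R$. If its coordinates are independent, with drifts $b_r$ and Lévy measures $\nu_r$, then $L^n\to L$ implies that every model converges to the chain with generator (12). If its coordinates are not independent, there are two sequences of ordinary noises with $L^n\to L$ that give different Markov limits for some model.*

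## 5. Over-dispersed Markov counting systems

Consider a simple Markov counting system with finitely many arrows $e$ between compartments. Arrow $e$ has a type $r(e)$ and a finite rate $\alpha_e(x)$ in state $x$. The state space may be infinite and the rates unbounded. Let $A(x)$ be the vector with entries $A_r(x)=\sum_{r(e)=r}\alpha_e(x)$.

Start the system from $x$, and let $x[n]$ be the state reached when the vector of arrow counts is $n$. Merging all vectors with $|n|=\sum_en_e\ge m$ into one absorbing state gives a model $Q^{x,m}$. Each of these truncations aggregates onto the previous one. A consistent rule therefore defines infinitesimal probabilities

$$q(x,k)=F(Q^{x,m})(0,k),\qquad0<|k|<m,$$

which do not depend on $m$. Translation by $n$ is a morphism from $Q^{x[n],m-|n|}$ to $Q^{x,m}$, so the rate from $n$ to $n+k$ is $q(x[n],k)$. Any extension of the rule to counting systems that respects truncation must have these rates.

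Let $p_\gamma(x,k)$ be the probability that the simple system, started from $x$ and run with rates $\gamma'_{r(e)}(s)\,\alpha_e$, produces the count vector $k$. Let $1_e$ denote the unit vector of arrow $e$.

**Proposition 12 (counting systems with dependent white noises).** *Under the rule $F_{b,\nu}$,*

$$q(x,k)=\sum_eb_{r(e)}\alpha_e(x)\,\mathbb I\{k=1_e\}+\int p_\gamma(x,k)\,\nu(d\gamma).$$

*The system is stable, with rate function $\Phi(A(x))$. It is conservative at $x$ if and only if $\sum_{k\ge0}p_\gamma(x,k)=1$ for $\nu$-almost every $\gamma$. If the rates $\alpha_e$ are bounded and $\int\ell^2\,d\nu<\infty$, the infinitesimal means and covariances of the counts are*

$$\mu_e(x)=\sum_kk_e\,q(x,k),\qquad\sigma_{ee'}(x)=\sum_kk_ek_{e'}\,q(x,k).$$

*Proof.* The first formula is (4) applied to a truncation. Since $p_\gamma(x,0)=e^{-A(x)\cdot a(\gamma)}$, the diagonal entry of (4) is $-\Phi(A(x))$. The difference between $\Phi(A(x))$ and $\sum_{k\ne0}q(x,k)$ is $\int\big(1-\sum_{k\ge0}p_\gamma(x,k)\big)\,d\nu$, which gives the criterion.

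For the moments, let $N(h)$ be the count vector in the white environment of Theorem 10. By truncation, $h^{-1}P(N(h)=k)\to q(x,k)$ for each $k\ne0$. If $\sum_e\alpha_e\le\bar\alpha$, then $|N(h)|$ is stochastically smaller than a Poisson variable $Z(h)$ with random mean $\bar\alpha\,\ell(G_{0,h})$. This is the value at time $h$ of a compound Poisson process whose jump measure $\rho$ has a finite second moment. Hence

$$\limsup_{h\downarrow0}h^{-1}E\big[|N(h)|^2\,\mathbb I\{|N(h)|>K\}\big]\le\sum_{j>K}j^2\rho_j,$$

which tends to zero as $K\to\infty$. We may therefore pass to the limit in the first and second moments. Products of means are $O(h^2)$ and do not contribute. ∎

**Corollary 13 (characterization of stacking).** *Apply a consistent regular rule to the system with one unit-rate Poisson arrow of each type. Distinct arrows never jump together if and only if the rule has the form (12). All the arrows remain simple if and only if $\nu=0$.*

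*Proof.* Arrows $r\ne r'$ jump together at rate $\int(1-e^{-a_r})(1-e^{-a_{r'}})\,d\nu$. These rates all vanish exactly when almost every path moves in one coordinate only. Arrow $r$ jumps by two or more at rate $\int(1-e^{-a_r}-a_re^{-a_r})\,d\nu$. These rates all vanish exactly when $\nu=0$. ∎

When each arrow has its own type, $e^{sQ_r}$ runs one arrow alone. In that case (12) contains the systems obtained by stacking subordinated blocks in [5, Section 5].

**Corollary 14 (dispersion of the death process).** *Apply a consistent regular rule to a linear death process of type $r$, with individual rate $\delta$ and $n\ge1$ individuals alive. Let $\Phi_r$ be the restriction of $\Phi$ to the $r$th axis, and suppose that $\Phi_r(\delta)>0$. The infinitesimal dispersion index is*

$$1+(n-1)\Big(2-\frac{\Phi_r(2\delta)}{\Phi_r(\delta)}\Big).$$

*Proof.* The chain is finite, so no moment condition is needed. Along $\gamma$, the number of deaths is binomial with parameters $n$ and $1-e^{-\delta a_r}$. The infinitesimal mean is thus $n\Phi_r(\delta)$. The infinitesimal variance exceeds it by

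$$n(n-1)\int(1-e^{-\delta a_r})^2\,d\nu=n(n-1)\big(2\Phi_r(\delta)-\Phi_r(2\delta)\big).\qquad∎$$

The linear growth in $n$ found in [5] for the binomial gamma process is therefore shared by every consistent regular rule that over-disperses this block. The binomial beta process of [5], parametrized to have a constant index $1+\omega>1$, cannot come from such a rule.

For dependent noises the shape of a jump matters. Let one individual move from compartment $1$ to $2$ by type $1$, and from $2$ to $3$ by type $2$, both at unit rate. Give both types the same gamma noise, with Lévy measure $\tau^{-1}s^{-1}e^{-s/\tau}ds$. Three ways of reaching the endpoint $(s,s)$ give three different rates for a direct jump from $1$ to $3$.

| Path | Probability along the path | Rate from $1$ to $3$ |
|---|---|---|
| Straight segment | $1-e^{-s}-se^{-s}$ | $\tau^{-1}\log(1+\tau)-(1+\tau)^{-1}$ |
| Type 1, then type 2 | $(1-e^{-s})^2$ | $\tau^{-1}\log\dfrac{(1+\tau)^2}{1+2\tau}$ |
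| Type 2, then type 1 | $0$ | $0$ |

The straight segment is the Marcus prescription, which [5] uses for a single noise. By Theorem 11(b), all three are limits of ordinary noise.

## 6. Discussion

White noise on the rates was proposed as a convenient source of over-dispersion. Theorems 2 and 10 show that it is the only regular Markov construction that applies to all finite models and commutes with their aggregation. The remaining choices are the types and the Lévy pair. With independent noises, the subordinators determine the system. With dependent noises, one must also say in what order the clocks advance within a jump.

These results concern methods that apply across models. They do not say that a single compound chain, written down for one application, must come from noise. They also depend on the choice of types, since transitions of one type share their noise. A method that treats individuals or locations separately is covered only when those distinctions are encoded in the types. Consistency does not select gamma noise among the Lévy pairs, and we do not claim that the rate in Theorem 3 is optimal.

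## Appendix A. A lemma on iterated integrals

The proof uses the shuffle identity [19] and an elementary case of the fact that iterated integrals determine a path [6].

**Lemma 15 (finite models determine the noise).**

*(a) The functions $\prod_{i=1}^ke^{-\lambda\ell(\gamma_i)}J_{v^i}(\gamma_i)$, for $\lambda>0$ and words $v^1,\dots,v^k$, span a dense subspace of $C_0(\Gamma^k)$. Each is a constant multiple of $\prod_iP_{\gamma_i}(Q)(x_{i-1},x_i)$ for some model and states.*

*(b) The rule $F_{b,\nu}$ determines $(b,\nu)$.*

*Proof.* (a) Splitting a product of two simplices according to the order of the variables writes $J_uJ_v$ as a sum of terms $J_w$ with $|w|=|u|+|v|$. The span is therefore an algebra. Its elements vanish at infinity because $J_v\le\ell^{|v|}$, and the empty words give a strictly positive element.

The values of these functions determine $\sum_i\ell(\gamma_i)$, and then every $J_v(\gamma_i)$. Since

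$$\sum_{|u|=j}J_{ur}(\gamma)=\int\frac{s^j}{j!}\,d\gamma_r(s),$$

they determine the moments of the compactly supported measures $d\gamma_r$, and hence the paths. Density follows from the Stone–Weierstrass theorem.

Now consider the model whose states are the words of length at most $m$, in which type $r$ appends the letter $r$ at rate $\lambda$ to any word shorter than $m$. Along $\gamma$, letters arrive as a Poisson process of rate $\lambda$ on $[0,\ell]$, and a letter arriving at $s$ equals $r$ with probability $\gamma_r'(s)$. For $|wv|<m$ this gives

$$P_\gamma(w,wv)=\lambda^{|v|}e^{-\lambda\ell}J_v(\gamma).\tag{13}$$

Take $m$ large, $x_0=\emptyset$ and $x_i=v^1\cdots v^i$.

(b) By (13), the rule determines $\int e^{-\lambda\ell}J_v\,d\nu$ for all $\lambda>0$ and $|v|\ge2$, since the drift does not contribute to these entries. We have $\ell^2=2\sum_{|u|=2}J_u$. The shuffle identity therefore shows that the rule determines the integral of every $e^{-\lambda\ell}J_v$ against the finite measure $\ell^2e^{-\ell}\nu$. By (a), it determines $\nu$. The words of length one then determine $b$. ∎

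## Appendix B. Proofs for random environments

*Proof of Theorem 9 (consistent non-Markov rules).* An environment satisfies conditions 1 and 2 by (2) and (10). It satisfies condition 3 because $\varphi_t(\delta)=1-Ee^{-\delta\ell(G_{0,t})}$. Uniqueness follows from Lemma 15(a).

Conversely, assume the three conditions. By condition 2, a process started in $S$ stays in $S$ in the model $Q\oplus Q'$. Aggregating onto $Q\oplus1$ shows that its law does not depend on $Q'$, and taking $Q'=Q$ identifies that law with the one assigned to $Q$. As in Lemma 5, condition 1 then holds for all morphisms.

Fix $0=t_0<\dots<t_k$, $\beta>0$ and $m\ge1$, and put $\lambda=\beta\sqrt m$. For indices $0=j_0\le j_1\le\dots\le j_k\le m$ with $j_k\ge1$, apply Lemma 6 to

$$M(x,z)=P_x\big(X(t_i)\in V_{j_i}\text{ for }i<k,\ X(t_k)=z\big),\qquad z\in V_{j_k}.$$

The coefficients are defined by track models, so the same coefficients serve for all widths. Cut each word $v$ into pieces $v^1,\dots,v^k$ of lengths $j_i-j_{i-1}$, and call its coefficient $c(v^1,\dots,v^k)$. Let $c(\emptyset,\dots,\emptyset)$ be the probability of being in layer $0$ at time $t_k$. Mapping to the layered model of width one shows that this probability is the same in all layered models, and that the coefficients sum to one.

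Given a layered model and $x\in V_0$, form the layered model whose states are the routes of all lengths from $x$. Sending a route to its last state is a level morphism. By condition 2, each $X(t_i)$ in this tree is an initial segment of $X(t_k)$. Summing over routes therefore gives, in the original layered model,

$$P_x\big(X(t_i)=z_i\text{ for }i\le k\big)=\sum c(v^1,\dots,v^k)\prod_iK_{v^i}(z_{i-1},z_i).\tag{14}$$

Here $z_0=x$ and $z_i\in V_{j_i}$, and the sum is over words with $|v^i|=j_i-j_{i-1}$.

Write $|v|=\sum_i|v^i|$. The two aggregations used to prove (7), applied to the state at time $t_k$, give

$$\sum c(v^1,\dots,v^k)\,\frac{|v|}m\le2\,\varphi_{t_k}(\beta/\sqrt m).\tag{15}$$

Let $Q$ have rates at most $\beta$, and form $\tilde Q$ as in Lemma 7. Collapse its top layer and apply (14). This writes the law of $(X(t_1),\dots,X(t_k))$ as the sum of the terms $c(v^1,\dots,v^k)\prod_iK_{v^i}(x_{i-1},x_i)$ with $|v|<m$, plus a measure of mass $\sum_{|v|=m}c(v^1,\dots,v^k)$.

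Let $\mu$ be the probability on $\Gamma^k$ that gives mass $c(v^1,\dots,v^k)$ to $(\gamma_{v^1},\dots,\gamma_{v^k})$. By (8), telescoping and (15), the law above is within $4\varphi_{t_k}(\beta/\sqrt m)$, in $\ell^1$ distance, of

$$\int\prod_iP_{\gamma_i}(Q)(x_{i-1},x_i)\,d\mu.\tag{16}$$

Take $\beta=n$ and $m=n^4$, and call the resulting measure $\mu_n$. The model $T_\delta$ gives $\int e^{-\delta\sum_i\ell(\gamma_i)}\,d\mu_n\to1-\varphi_{t_k}(\delta)$, so the $\mu_n$ are tight by condition 3. A weak limit represents the law exactly through (16), for every model.

By Lemma 15(a), this representing measure is unique. Consequently, deleting an intermediate time concatenates two paths, and deleting the last time drops the last path. Kolmogorov's extension theorem now gives the environment. ∎

*Proof of Theorem 10 (necessary and sufficient condition for the Markov property).* Let $G$ be white. Then (10) defines a Markov chain with semigroup $E\,P_{G_{0,t}}(Q)$. The function $t\mapsto Ee^{-\ell(G_{0,t})}$ is multiplicative with values in $(0,1]$, so it is an exponential. Thus $\ell(G_{0,t})\to0$ in probability as $t\downarrow0$, and the semigroup has a generator $F(Q)$. This rule is consistent by (2). It is regular because $e^{-\varphi(\delta)}=Ee^{-\delta\ell(G_{0,1})}$. By Theorem 2, it equals $F_{b,\nu}$ for a unique pair.

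Conversely, suppose that every model is a homogeneous Markov chain, with transition matrices not depending on the initial state. These matrices must be $E\,P_{G_{0,t}}(Q)$. Hence (10) is unchanged if the pieces $G_{t_{i-1},t_i}$ are replaced by independent variables with the laws of $G_{0,t_i-t_{i-1}}$. By Lemma 15(a), the two joint laws agree, so $G$ is white.

Given a Lévy pair, the chains with generators $F_{b,\nu}(Q)$ satisfy the three conditions of Theorem 9. They come from a unique environment, which is white by the previous paragraph. Finally, in the two-state model where type $r$ moves $0$ to $1$ at rate $u_r$, the probability of remaining at $0$ is $Ee^{-u\cdot L(t)}=e^{-t\Phi(u)}$. This proves (11). ∎

*Proof of Theorem 11 (Markov limits of noise on the rates).* (a) The transition matrices in $G^n$ intertwine under aggregations, so their limits do too, and $F$ is consistent. We have $e^{-\varphi(\delta)}=\lim_nEe^{-\delta\ell(G^n_{0,1})}$, so tightness gives regularity. Theorem 2 gives the Lévy pair. By Lemma 15(a), the joint laws of the pieces of $G^n$ converge vaguely to those of the white environment. The limits are probabilities, so the convergence is weak.

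(b) Let $G$ be the white environment of the pair. Define an ordinary noise by traversing $G_{i/n,(i+1)/n}$ at constant speed during $[i/n,(i+1)/n]$. Then $G^n_{0,1}=G_{0,1}$. The paths $G^n_{s,t}$ and $G_{s,t}$ agree apart from initial and final pieces, which come from the cells containing $s$ and $t$. The lengths of these pieces tend to zero in probability, so the expectations in (10) converge by (3).

(c) For generators $A$ and $B$, two applications of Duhamel's formula give

$$\|e^{uA}e^{wB}-e^{wB}e^{uA}\|\le uw\,\|AB-BA\|.$$

Sort the steps of a staircase path by type, exchanging each pair of steps of different types at most once. With $a=a(\gamma)$ and a constant $C$ depending only on $Q$, this gives

$$\|P_\gamma(Q)-e^{a_1Q_1}\cdots e^{a_RQ_R}\|\le C\sum_{r<r'}a_ra_{r'}.\tag{17}$$

Staircases are dense in $\Gamma$, so (17) holds for all paths.

Suppose that the coordinates of $L$ are independent. Take a partition of $[0,t_k]$ that contains $t_1,\dots,t_k$, and put

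$$D^n=\sum_{\text{cells}}\ \sum_{r<r'}\Delta L^n_r\,\Delta L^n_{r'}.$$

Define $D$ from $L$ in the same way. By (17), the probability (10) in $G^n$ is within $E\min(1,CD^n)$ of the expectation of a fixed bounded continuous function of the increments of $L^n$. The same holds for the white environment with generator (12), whose integrated noise has the law of $L$. The upper limit of the difference between the two probabilities is therefore at most $2E\min(1,CD)$.

As the mesh tends to zero, $D$ tends almost surely to the sum of the products of simultaneous jumps of distinct coordinates. This sum is zero by independence, which proves the convergence.

If the coordinates are not independent, the Lévy measure of $L$ charges points with at least two positive coordinates. Join the origin to each jump either by a straight segment or by a staircase taken in the order $1,\dots,R$. This gives two different Lévy pairs with the same exponent (11). Their rules differ by Lemma 15(b). By (b) and (a), each is the limit of ordinary noises whose integrals converge to $L$. ∎

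## References

[1] O. E. Barndorff-Nielsen, J. Pedersen, K. Sato, Multivariate subordination, self-decomposability and stability, *Adv. Appl. Probab.* 33 (2001) 160–187.

[2] S. Bochner, Diffusion equation and stochastic processes, *Proc. Natl. Acad. Sci. USA* 35 (1949) 368–370.

[3] C. Bretó, Co-jumps and Markov counting systems in random environments, preprint (2013).

[4] C. Bretó, D. He, E. L. Ionides, A. A. King, Time series analysis via mechanistic models, *Ann. Appl. Stat.* 3 (2009) 319–348.

[5] C. Bretó, E. L. Ionides, Compound Markov counting processes and their applications to modeling infinitesimally over-dispersed systems, *Stochastic Process. Appl.* 121 (2011) 2571–2591. arXiv:1003.0173.

[6] K.-T. Chen, Integration of paths: a faithful representation of paths by noncommutative formal power series, *Trans. Amer. Math. Soc.* 89 (1958) 395–407.

[7] I. Chevyrev, Random walks and Lévy processes as rough paths, *Probab. Theory Related Fields* 170 (2018) 891–932.

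[8] I. Chevyrev, A. Korepanov, I. Melbourne, Superdiffusive limits beyond the Marcus regime for deterministic fast-slow systems, *Commun. Amer. Math. Soc.* 4 (2024).

[9] H. S. Choi, S. N. Evans, Doob–Martin compactification of a Markov chain for growing random words sequentially, *Stochastic Process. Appl.* 127 (2017) 2428–2445.

[10] F. Cinque, E. Orsingher, Integrals of some compound processes, arXiv:2608.17493 (2026).

[11] H. Crane, The cut-and-paste process, *Ann. Probab.* 42 (2014) 1952–1979.

[12] P. Diaconis, D. Freedman, Finite exchangeable sequences, *Ann. Probab.* 8 (1980) 745–764.

[13] D. He, E. L. Ionides, A. A. King, Plug-and-play inference for disease dynamics: measles in large and small populations as a case study, *J. R. Soc. Interface* 7 (2010) 271–283.

[14] D. S. Kaliuzhnyi-Verbovetskyi, V. Vinnikov, *Foundations of Free Noncommutative Function Theory*, American Mathematical Society, 2014.

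[15] J. G. Kemeny, J. L. Snell, *Finite Markov Chains*, Van Nostrand, 1960.

[16] J. Mecke, Eine charakteristische Eigenschaft der doppelt stochastischen Poissonschen Prozesse, *Z. Wahrsch. Verw. Gebiete* 11 (1968) 74–81.

[17] C. A. Micchelli, R. A. Willoughby, On functions which preserve the class of Stieltjes matrices, *Linear Algebra Appl.* 23 (1979) 141–156.

[18] N. Ning, E. L. Ionides, Systemic infinitesimal over-dispersion on graphical dynamic models, arXiv:2106.10387 (2021).

[19] R. Ree, Lie elements and an algebra associated with shuffles, *Ann. of Math.* 68 (1958) 210–220.
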